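# Budgeted Matching with Vertex Costs in General Graphs via Pfaffian Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budgeted matching asks for a heaviest matching whose cost stays within a budget. We give a randomized fully polynomial-time approximation scheme for the case in which the cost of an edge is the sum of the costs of its two ends. The graph and the edge weights are arbitrary, and the budget is never exceeded. The scheme extends to convex degree costs and to linear matroid matching with costs on the vertices outside the matroid. The latter problem contains the constrained minimum spanning tree problem. Arbitrary edge costs remain open.

These results follow from one exact algorithm. Given an alternating matrix of polynomials over a finite field, it finds in randomized polynomial time a cheapest principal submatrix whose Pfaffian contains a prescribed power of the variable. Degrees are written in unary and costs in binary.

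## 1 Introduction

Let $\mathscr F$ be a family of sets whose elements have weights $w$ and costs $c$. The budgeted problem for $\mathscr F$ is to optimize $w(M)$ over all $M\in\mathscr F$ with $c(M)\le B$. An approximation scheme may round the weights to small integers. It may not round the costs, because feasibility can depend on their last bit. One is thus led to the problem

$$\text{minimize } c(M)\quad\text{subject to}\quad M\in\mathscr F,\ \ w(M)=k, \tag{E}$$

with $w$ in unary and $c$ in binary. For knapsack, (E) is solved by dynamic programming. For matchings, the classical algebraic algorithms need both functions in unary.

We solve (E) for two problems in which costs are charged to vertices.

In *vertex-budgeted matching*, the input is a simple graph $G=(V,E)$, weights $w:E\to\mathbb Q_{\ge0}$, costs $c:V\to\mathbb Q_{\ge0}$ and a budget $B$. A matching pays for every vertex it covers. If $G$ is a set of disjoint edges, this is the knapsack problem, so it is NP-hard.

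In *vertex-budgeted matroid matching*, $V$ is partitioned into sets $T$ and $U$. Only the vertices of $T$ have costs. The set $U$ carries a matroid, represented by a given matrix over $\mathbb Q$ or a finite field. A matching is *admissible* if the vertices it covers in $U$ are independent. The first problem is the case $U=\emptyset$.

A *randomized FPTAS* runs in time polynomial in the input length and $1/\varepsilon$, and never returns an infeasible solution. On a feasible instance it returns, with probability at least $2/3$, a solution whose weight is within a factor $1\pm\varepsilon$ of the optimum.

**Our Contribution.** We give a randomized FPTAS for both problems (Theorem 3). The number of edges may be prescribed, and the weight may be maximized or minimized. As consequences we obtain randomized FPTASs for degree-bounded subgraphs with convex degree costs, and for independent sets and bases of represented matroids with arbitrary element costs (Corollaries 1 and 2).

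The core is an exact result (Theorem 1). Let $\Omega(y)$ be an alternating matrix of low-degree polynomials over a finite field, with binary costs on its indices. In randomized polynomial time we find a cheapest index set $S$ of a given size such that $y^k$ occurs in $\operatorname{Pf}\Omega[S]$. The algorithm alternates between two steps.

*Scaling step.* We reveal the costs one bit at a time. We keep only the sets that are nearly optimal for the bits seen so far, grouped into layers of equal cost. Each layer is encoded as an alternating multilinear form. One evaluation of a new layer takes polynomially many evaluations of the old layers, so plain recursion would take exponential time.

*Interpolation step.* We cut off the recursion by replacing each layer with a list of polynomially many of its values. Certain unbalanced matrices of values of a Pfaffian have small rank. The layers inherit this property, with a bound that does not grow from bit to bit. In a random basis the rank bound determines unknown values from known ones, one matrix corner at a time.

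Our results have three limitations. They do not cover matchings with arbitrary edge costs. They are randomized. Finally, the degree of the polynomial running time is a very large constant, which we have not tried to reduce.

**Related Work.** Berger, Bonifaci, Grandoni and Schäfer [2] gave PTASs for budgeted matching and budgeted matroid intersection, and asked whether FPTASs exist. Doron-Arad, Kulik and Shachnai [4] obtained EPTASs for both problems. We know of no better published guarantee for vertex costs. The same authors ruled out a randomized FPTAS for matroids given by an oracle [6], so some assumption on the matroid is necessary. They also gave an FPTAS for laminar matroids [5].

For the constrained minimum spanning tree problem there is a PTAS [19], an EPTAS [11], and a fully polynomial scheme that may exceed the budget by a factor $1+\varepsilon$ [12]. The existence of an FPTAS is recorded as open in [2]. The EPTAS has recently been extended to all variants of matroid optimization with one linear constraint [7].

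Random Pfaffians solve exact matching and exact linear matroid parity in pseudo-polynomial time [3, 16]. Such algorithms give fully polynomial schemes if the budget may be slightly exceeded [18].

Several of our ingredients have precedents. Bit scaling is classical [9]. Our rank condition is a form of the partial derivative method [17]. Its unbalanced shape follows the affine projections of partials of Garg, Kayal and Saha [10]. Rank bounds for sums of Pfaffian states also appear in fermionic linear optics [20]. Completing low-rank tables is the standard way to learn multiplicity automata [1]. The use of generic coordinates to concentrate information on few coefficients recalls algebraic shifting [14] and cone-closed bases [8].

**Organization of the Paper.** Section 2 introduces thin forms, and Section 3 shows how to interpolate them. Section 4 contains the exact algorithm and Section 5 the approximation schemes. Open problems are collected in Section 6.

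## 2 Preliminaries

### 2.1 Pfaffians and Forms

Fix integers $2\le r\le n$ with $r$ even, and write $[n]=\{1,\dots,n\}$. A *form* over a field $\mathbb K$ is an alternating $r$-linear function $\psi$ on $\mathbb K^n$. We identify an $r$-tuple of vectors with an $n\times r$ matrix $X$, and write $X_S$ for its rows indexed by $S$. Every form has a unique expansion

$$\psi(X)=\sum_{|S|=r}\psi_S\det X_S .$$

The numbers $\psi_S$ are its *coordinates*.

A matrix $\Omega$ is *alternating* if it is skew-symmetric with zero diagonal. Its principal submatrix on $S$ is $\Omega[S]$. The following identities hold over every commutative ring [13, 21]:

$$\operatorname{Pf}(X^{\mathsf T}\Omega X)=\sum_{|S|=r}\operatorname{Pf}\Omega[S]\,\det X_S, \tag{1}$$

$$\operatorname{Pf}(\Omega+\Omega')=\sum_{|I|\text{ even}}\operatorname{sgn}(I)\operatorname{Pf}\Omega[I]\,\operatorname{Pf}\Omega'[\bar I]. \tag{2}$$

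Here $\operatorname{sgn}(I)$ is the sign of the shuffle that lists $I$ before its complement $\bar I$.

For an alternating bilinear function $\omega$ and even $i$, put

$$\pi^i_\omega(x_1,\dots,x_i):=\operatorname{Pf}\big(\omega(x_s,x_t)\big)_{s,t\le i}.$$

By (1), this function is alternating and multilinear. It vanishes if $i>\operatorname{rank}\omega$. We call $\pi^r_\omega$ a *Pfaffian form*. In terms of the exterior product, (2) reads

$$\pi^b_{\delta+\omega}=\sum_{i\text{ even}}\pi^i_\delta\wedge\pi^{b-i}_\omega. \tag{3}$$

We also use the Schwartz–Zippel lemma: a nonzero polynomial of degree at most $D$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $D/|\mathbb F|$. Finite fields are given explicitly. An extension of any required size can be constructed in randomized time polynomial in the logarithm of its size [15].

### 2.2 Thin Forms

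Let $j,q\ge1$ and $r=a+b$. A *$(j,q)$-table* of a form $\psi$ is a finite matrix with entries $\psi(x',y)$, subject to two conditions:

1. The rows are indexed by $a$-tuples $x'$, each differing from one fixed $a$-tuple $x$ in at most $j$ positions.
2. The columns are indexed by $b$-tuples $y$, all of whose vectors lie in one fixed subspace $Y$ of dimension at most $q$.

Let $\beta(j,q):=\sum_{i\le4j}\binom{2q}{i}$. We call $\psi$ *$m$-thin* if, for all $j$ and $q$, every $(j,q)$-table of $\psi$ has rank at most $m\,\beta(j,q)$. For every $\lambda\ge1$,

$$\beta(j,q)\le\lambda^{4j}(1+1/\lambda)^{2q}\le\lambda^{4j}e^{2q/\lambda}. \tag{4}$$

**Lemma 1.** *Over any field, a linear combination of $N$ Pfaffian forms is $N$-thin.*

*Proof.* Rank is subadditive, so it suffices to bound a table of a single form $\pi^r_\omega$. We begin with two reductions.

First, we may assume that $a$ and $b$ are even and that $\dim Y\le 2q$. Indeed, suppose both are odd. Adjoin vectors $f,f'$, orthogonal to $\mathbb K^n$, with $\omega(f,f')=1$. Append $f$ to $x$ and to every row tuple, and put $f'$ in front of every column tuple. No entry changes, and $\dim Y$ grows by one.

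Second, we may assume that $\omega$ is generic. Take an abstract space with one basis symbol for each position of $x$, one for each position at which a row differs from $x$ (separately for each row), and one for each vector in a basis of $Y$. Pull $\omega$ back to this space. The entries of the table are polynomials in the values of $\omega$ on pairs of symbols. Replacing these values by indeterminates cannot decrease the rank. Over the resulting function field, every even set of symbols spans a nondegenerate subspace.

For an even tuple $z$ of distinct symbols, let $p_z$ be the projection onto $z^\perp$ along the span of $z$. Define $\omega_z(u,v):=\omega(p_zu,p_zv)$ for $u,v\in Y$. Applying $p_z$ to the vectors of $y$ does not change the Pfaffian of $(z,y)$, and it makes the Gram matrix block diagonal. Hence the entry in row $x'$ and column $y$ equals

$$\pi^a_\omega(x')\cdot\pi^b_{\omega_{x'}}(y). \tag{5}$$

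Suppose an even tuple $z'$ consists of the symbols of $z$ and $s$ further symbols. Then $z^\perp$ is the orthogonal sum of $z'^\perp$ and a space of dimension $s$. So $\omega_z-\omega_{z'}$ has rank at most $s$.

The tuples $x$ and $x'$ have a common even subtuple that omits at most $j+1$ positions. Therefore $\delta:=\omega_{x'}-\omega_x$ has rank at most $2j+2\le4j$. By (3) and (5), every row, viewed as a function of $y$, lies in

$$\sum_{i\le\min(4j,b),\ i\text{ even}}\Lambda^iY^*\wedge\pi^{b-i}_{\omega_x}.$$

This space does not depend on the row, and its dimension is at most $\beta(j,q)$. ∎

### 2.3 The Missing Corner

**Lemma 2.** *(Corner Lemma) Consider a matrix $\begin{pmatrix}\zeta&u^{\mathsf T}\\ v&A\end{pmatrix}$ whose first row is a linear combination of the other rows, and whose first column is a linear combination of the other columns. Then $Az=v$ has a solution, and $\zeta=u^{\mathsf T}z$ for every solution $z$.*

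*Proof.* The column condition gives a solution. The row condition gives $\gamma$ with $u^{\mathsf T}=\gamma^{\mathsf T}A$ and $\zeta=\gamma^{\mathsf T}v$. Thus $\zeta=\gamma^{\mathsf T}Az=u^{\mathsf T}z$. ∎

## 3 Interpolating Thin Forms

In this section $\psi$ is an $m$-thin form over a finite field $\mathbb F$, and

$$d:=\lceil\log_2(m(n+1))\rceil,\qquad C:=2^{41}.$$

A *frame* is a list $g=(g_1,\dots,g_n)$ of vectors in $\mathbb F^n$. In a *random frame* these vectors are independent and uniform. For an $r$-set $S$, let $g_S$ be the corresponding subtuple, in increasing order.

We first single out polynomially many of the values $\psi(g_S)$ (Section 3.1). We then show that every other value is the corner of a table of low rank (Section 3.2). This lets us pass from one frame to another (Section 3.3).

### 3.1 Sketches

Let $\operatorname{dist}(u):=u-r$ for $u>r$, and $\operatorname{dist}(u):=r+1-u$ for $u\le r$. Define the *level* of an index and the *height* of an $r$-set by

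$$\ell(u):=\Big\lceil\log_2\Big(1+\frac{\operatorname{dist}(u)}d\Big)\Big\rceil,\qquad h(S):=\sum_{u\in S\triangle[r]}\ell(u).$$

Then $1\le\ell(u)\le d$. An index has level $i$ exactly when $d(2^{i-1}-1)<\operatorname{dist}(u)\le d(2^i-1)$. So at most $d2^i$ indices have level $i$. Put

$$\mathscr K:=\{S:h(S)\le Cd\},\qquad \mathscr K^+:=\{S:h(S)\le(C+2)d\}.$$

The *sketch of $\psi$ at $g$* is the list $(\psi(g_S))_{S\in\mathscr K}$. Note that $[r]\in\mathscr K$. Exchanging one element of a set in $\mathscr K$ gives a set in $\mathscr K^+$.

A *swap* for $S$ is a pair $(v,v')$ with $v\in S$, $v'\notin S$ and $v'<v$. Applying it replaces $v$ by $v'$.

**Lemma 3.** *The family $\mathscr K^+$ has size $(mn)^{O(1)}$ and can be listed in time $(mn)^{O(1)}$. Applying a swap never increases the height.*

*Proof.* The number of sets $Z\subseteq[n]$ of total level at most $H$ is at most

$$4^H\prod_{u}\big(1+4^{-\ell(u)}\big)\le4^H\exp\Big(\sum_{i\ge1}d2^{i}4^{-i}\Big)=4^He^d .$$

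These sets form a family closed under taking subsets, so depth-first search lists them. Taking $H=(C+2)d$ proves the first claim.

Let $\phi(u):=\ell(u)$ for $u>r$ and $\phi(u):=-\ell(u)$ for $u\le r$. Then $\phi$ is nondecreasing, and $h(S)=\sum_{u\in S}\phi(u)-\sum_{u\le r}\phi(u)$. This proves the second claim. ∎

### 3.2 Finding a Table of Low Rank

A *star* for $S$ is a set of at least two indices with a designated center that forms a swap with each other member, its *leaves*. Thus either the center is in $S$ and the leaves are smaller indices outside $S$, or the center is outside $S$ and the leaves are larger indices in $S$.

A *star system* is a collection of disjoint stars, divided into *row stars* and *column stars*, with at least one of each kind. Let $j$ be the number of row stars and $q$ the total size of the column stars. The system is *good* if the product of the sizes of the row stars, and the product of the sizes of the column stars, both exceed $m\beta(j,q)$.

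**Lemma 4.** *Every $r$-set $S\notin\mathscr K$ has a good star system, and one can be found in polynomial time.*

*Proof.* Let $Z:=S\triangle[r]$. Half of $Z$ lies in $[r]\setminus S$ and half in $S\setminus[r]$. Recall that $m\le2^d$.

*Case 1: $|Z|\ge2^{33}d$.* Take centers from $[r]\setminus S$ and leaves from $S\setminus[r]$. There are enough indices for $d$ row stars of size $2^{31}$ and $32d$ column stars of size $2$. Then $j=d$ and $q=64d$. By (4) with $\lambda=128$,

$$m\beta(j,q)\le2^d\cdot2^{28d}e^d<2^{31d}.$$

The two products are $2^{31d}$ and $2^{32d}$, so the system is good.

*Case 2: $|Z|<2^{33}d$.* Call $u\in Z$ *high* if $\ell(u)\ge192$. For high $u$ put $\nu(u):=\lfloor\ell(u)/16\rfloor$, so that $12\le\nu(u)\le d$ and $\nu(u)\ge\ell(u)/32$. The other members of $Z$ contribute less than $192\cdot2^{33}d$ to $h(S)$, whereas $h(S)>256\cdot2^{33}d$. Hence

$$\sum_{u\text{ high}}\nu(u)>14d. \tag{6}$$

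We give each high $u$ a star with center $u$ and size $2^{8\nu(u)}\le2^{\ell(u)/2}$, processing the centers by increasing level. Let $u$ have level $\ell$. At least $d(2^{\ell-1}-1)\ge d2^{\ell-2}$ indices lie on the same side of $r+\frac12$ as $u$ and have smaller distance. Each of them that is outside $Z$ can serve as a leaf. The set $Z$, the earlier stars and the new star together occupy at most

$$|Z|\,2^{\ell/2}<d\,2^{33+\ell/2}\le d\,2^{\ell-2}$$

indices. So the stars can be chosen disjoint.

Now list the high indices by decreasing $\nu$. The row stars are those of the shortest prefix whose $\nu$-sum $R$ is at least $d$. Thus $d\le R<2d$. The column stars are those of the shortest following segment whose $\nu$-sum is at least $12d$. This segment exists by (6), and it has at most $d$ members. Delete leaves from each column star until its size is $2^{\nu(u)}$, where $u$ is its center. Discard all other stars.

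Let $\nu^*$ be the smallest value of $\nu$ among the row centers. Then $j\nu^*\le R$ and $q\le d2^{\nu^*}$. By (4) with $\lambda=2^{\nu^*}$,

$$m\beta(j,q)\le2^d\cdot2^{4R}e^{2d}<2^{4R+4d}\le\min\{2^{8R},2^{12d}\}.$$

The row product is $2^{8R}$ and the column product is at least $2^{12d}$. ∎

Fix such a system for each $S\notin\mathscr K$. It depends on neither $\psi$ nor the frame. Together with a frame $g$, it defines a table as follows.

Split the vectors $g_v$, $v\in S$, into two tuples. The column tuple contains those with $v$ in a column star, and the row tuple contains the rest. A *row choice* is a set of swaps containing at most one swap from each row star. It modifies the row tuple by putting $g_{v'}$ in the position of $g_v$ for each chosen swap $(v,v')$. *Column choices* are defined in the same way. A star of size $s$ offers $s$ options, including that of making no swap.

Evaluating $\psi$ on all pairs of choices gives a $(j,q)$-table $A(S,g)$. Because the system is good, both its rows and its columns are linearly dependent. We list the empty choices first. The corner entry is then $\pm\psi(g_S)$. The other entries are $\pm\psi(g_{S'})$ for distinct sets $S'$ obtained from $S$ by swaps. All signs are known.

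**Lemma 5.** *For a random frame $g$, the table $A(S,g)$ satisfies the hypothesis of the Corner Lemma with probability at least $1-2n/|\mathbb F|$.*

*Proof.* We show that the row condition fails with probability at most $n/|\mathbb F|$. The argument for columns is the same.

Assign a scalar $z_{vv'}$ to each swap $(v,v')$ of each row star. Define the frame $g^z$ by

$$g^z_{v'}:=g_{v'}+\sum_{v}z_{vv'}\,g_v$$

for every $v'\notin S$ in a row star, where the sum runs over the swaps of that star that contain $v'$. All other vectors are unchanged. In particular, the column tuples are unchanged.

Let $\rho_\sigma(g)$ be the row of $A(S,g)$ for the choice $\sigma$. For a set $\tau$ of swaps, let $z^\tau$ be the product of their scalars. Multilinearity gives

$$\rho_\sigma(g^z)=\sum_{\tau\subseteq\sigma}z^{\sigma\setminus\tau}\rho_\tau(g). \tag{7}$$

Indeed, if $g^z_{v'}$ takes the position of $g_v$, then only its terms $g_{v'}$ and $z_{vv'}g_v$ contribute. Every other term repeats a vector of the same star that is still in the tuple.

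Fix $g$, and choose a nontrivial relation $\sum_\sigma\kappa_\sigma\rho_\sigma(g)=0$. Since $g=(g^z)^{-z}$, identity (7) turns it into a relation among the rows $\rho_\tau(g^z)$. The coefficient of $\rho_\emptyset(g^z)$ in this relation is

$$\sum_\sigma\kappa_\sigma(-z)^\sigma .$$

This is a nonzero polynomial in $z$ of degree at most $n$. So for uniform $z$, the row condition fails at $g^z$ with probability at most $n/|\mathbb F|$.

Finally, $g\mapsto g^z$ is a bijection for each $z$. Thus if $g$ and $z$ are independent and uniform, $g^z$ is a random frame. ∎

### 3.3 Changing the Frame

**Lemma 6.** *(Interpolation Lemma) There is an algorithm that receives two frames $g,g'$ and the sketch of an $m$-thin form $\psi$ at $g$, and uses $(mn)^{O(1)}$ field operations. If $\psi$ is fixed and $g,g'$ are independent random frames, it returns the sketch of $\psi$ at $g'$ with probability at least $1-3n^2|\mathscr K^+|/|\mathbb F|$.*

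*Proof.* Call a frame $f$ *regular* if it is a basis of $\mathbb F^n$ and the Corner Lemma applies to $A(S,f)$ for every $S\in\mathscr K^+\setminus\mathscr K$. By Lemma 5, a random frame is irregular with probability at most $(n+2n|\mathscr K^+|)/|\mathbb F|$.

At a regular frame we can extend the sketch to $\mathscr K^+$. Process the sets $S\in\mathscr K^+\setminus\mathscr K$ by increasing $\sum_{u\in S}u$. By Lemma 3, every entry of $A(S,f)$ other than the corner belongs to a set in $\mathscr K^+$ with a smaller sum. These entries are therefore known, and there are fewer than $|\mathscr K^+|$ of them. The Corner Lemma gives $\psi(f_S)$.

Now let $f'$ differ from $f$ only in its $i$-th vector, and write $f'_i=\sum_v\lambda_vf_v$. For $S\in\mathscr K$, multilinearity expresses $\psi(f'_S)$ through values $\psi(f_{S'})$ in which $S'$ differs from $S$ by at most one exchange. All such $S'$ lie in $\mathscr K^+$. This gives the sketch at $f'$.

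Apply this step successively to the frames $(g'_1,\dots,g'_i,g_{i+1},\dots,g_n)$ for $i=0,\dots,n-1$. Each of them is a random frame, so a union bound completes the proof. ∎

## 4 An Exact Algorithm for Pfaffians

Let $\Omega(y)$ be an alternating $n\times n$ matrix over $\mathbb F[y]$, where $\mathbb F$ is a finite field and all entries have degree at most $\Delta$. Given $k$ and costs $c\in\mathbb Z^n$, we want a cheapest member of

$$\mathscr S:=\{S\subseteq[n]:\ |S|=r,\ \ [y^k]\operatorname{Pf}\Omega[S]\ne0\}.$$

Extending the field does not change $\mathscr S$, so we may take $\mathbb F$ as large as needed.

All members of $\mathscr S$ have the same size, so we may shift the costs to make them nonnegative. We then replace $c_u$ by $2^nc_u+2^{u-1}$. A cheapest set for the new costs is cheapest for the old ones, and it can be read from the last $n$ bits of its cost. It therefore suffices to compute the minimum value.

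Let $\psi^*$ be the form with coordinates $\psi^*_S=[y^k]\operatorname{Pf}\Omega[S]$. Put $N:=n\Delta+1$ and fix distinct $y_1,\dots,y_N\in\mathbb F$. By (1) and Lagrange interpolation, we can compute $\alpha_1,\dots,\alpha_N$ such that

$$\psi^*(X)=\sum_{l=1}^N\alpha_l\operatorname{Pf}\big(X^{\mathsf T}\Omega(y_l)X\big). \tag{8}$$

Assume $\mathscr S\ne\emptyset$, and let $L$ be the bit length of the largest cost. For $0\le i\le L$ define

$$c^i_u:=\lfloor c_u/2^{L-i}\rfloor,\qquad \mu_i:=\min_{S\in\mathscr S}c^i(S).$$

For $0\le a\le n$, the *layer* $\psi^{i,a}$ is the form whose coordinate at $S$ is $\psi^*_S$ if $c^i(S)=\mu_i+a$, and zero otherwise.

**Lemma 7.** *Every layer is $m$-thin for $m:=(n+1)N$.*

*Proof.* Let $t$ be an indeterminate and $D:=\operatorname{diag}(t^{c^i_1},\dots,t^{c^i_n})$. Consider $\Psi(X):=t^{-\mu_i}\psi^*(DX)$. By (8), it is a linear combination of $N$ Pfaffian forms over $\mathbb F(t)$.

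The coordinates of $\Psi$ are $\psi^*_S\,t^{c^i(S)-\mu_i}$. They are polynomials, because $\mu_i$ is the minimum over $\mathscr S$. The coefficient of $t^a$ in $\Psi$ is $\psi^{i,a}$.

Take a $(j,q)$-table of $\psi^{i,a}$, and let $A(t)$ be the table of $\Psi$ on the same tuples. By Lemma 1, $A(t)$ has rank $\rho\le N\beta(j,q)$. Its columns generate a free $\mathbb F[t]$-module of rank $\rho$. So $A(t)=P(t)Q(t)$ for polynomial matrices $P=\sum_sP_st^s$ and $Q=\sum_sQ_st^s$ of inner dimension $\rho$. The given table equals $\sum_{s=0}^aP_sQ_{a-s}$, which has rank at most $(a+1)\rho$. ∎

Write $c^{i+1}=2c^i+b$ with $b\in\{0,1\}^n$, and let $D_t:=\operatorname{diag}(t^{b_1},\dots,t^{b_n})$. Define forms $\chi^0,\dots,\chi^{3n}$ by

$$\sum_{a=0}^nt^{2a}\,\psi^{i,a}(D_tX)=\sum_{s=0}^{3n}t^s\chi^s(X). \tag{9}$$

**Lemma 8.** *Let $s_0$ be the least index with $\chi^{s_0}\neq0$. Then $s_0\le n$ and $\mu_{i+1}=2\mu_i+s_0$. Moreover, $\psi^{i+1,a}=\chi^{s_0+a}$ for $0\le a\le n$.*

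*Proof.* Since $0\le b(S)\le n$, we have $2\mu_i\le\mu_{i+1}\le2\mu_i+n$. A set $S\in\mathscr S$ with $c^{i+1}(S)\le2\mu_i+2n$ has $c^i(S)\le\mu_i+n$, so it occurs on the left of (9). Hence, for $s\le2n$, the coordinate of $\chi^s$ at $S$ is $\psi^*_S$ if $c^{i+1}(S)=2\mu_i+s$, and zero otherwise. All claims follow. ∎

**Theorem 1.** *There is a randomized algorithm, with running time polynomial in $n$, $\Delta$, $\log|\mathbb F|$ and the binary length of $c$, that returns a member of $\mathscr S$ or reports failure. If $\mathscr S\ne\emptyset$, it returns a cheapest member with probability at least $9/10$.*

*Proof.* Choose independent random frames $g^0,\dots,g^L$. In round $i$ we hold $\mu_i$ and the sketches of $\psi^{i,0},\dots,\psi^{i,n}$ at $g^i$, with $m$ as in Lemma 7.

In round $0$ we have $\mu_0=0$ and $\psi^{0,0}=\psi^*$, while the other layers vanish. The sketches are computed from (8).

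To advance, fix $3n+1$ distinct nonzero values of $t$. For each of them, $D_tg^{i+1}$ is a random frame independent of $g^i$. The Interpolation Lemma gives the sketches of all the current layers at this frame. Interpolating (9) in $t$ gives the sketches of all $\chi^s$ at $g^{i+1}$. Take for $s_0$ the least $s$ with $\chi^s(g^{i+1}_{[r]})\ne0$. If the sketches are correct, this choice is wrong only if a fixed nonzero polynomial of degree $r$ vanishes at $g^{i+1}$. Lemma 8 now gives the data for round $i+1$.

After round $L$, read a set $S$ from $\mu_L$. Return it if direct evaluation confirms $S\in\mathscr S$. Report failure otherwise, or if some step cannot be carried out.

The layers depend only on the input. So for $\mathscr S\ne\emptyset$, the probability that any step goes wrong is at most

$$\frac{L(n+1)(3n+1)\cdot3n^2|\mathscr K^+|+Ln}{|\mathbb F|}.$$

The numerator is polynomially bounded by Lemma 3. We take $\mathbb F$ large enough to make the quotient at most $1/20$, and allow failure probability $1/20$ for constructing the field. There are $O(Ln^2)$ calls to the Interpolation Lemma, each taking polynomial time. ∎

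## 5 A Randomized FPTAS for Vertex-Budgeted Matching

We treat the matroid version directly. We first solve (E), and then round the weights.

**Theorem 2.** *Consider vertex-budgeted matroid matching with integer weights in $[0,W]$, and let $s$ and $k$ be given. A cheapest admissible matching with $s$ edges and weight $k$, if one exists, can be found with probability at least $2/3$ in time polynomial in $W$ and the input length. Any matching returned is admissible and has the prescribed size and weight.*

*Proof.* The case $s=0$ is trivial. Scale the costs to integers, and let $M^*$ be an optimal solution.

If the matroid is represented over $\mathbb Q$, clear denominators. The admissibility of $M^*$ is witnessed by a nonzero minor of at most $b$ bits, where Hadamard's inequality supplies a polynomial bound $b$. Reduce the matrix modulo a prime chosen uniformly among the first $100b$ primes. No dependent set becomes independent, and $M^*$ stays admissible with probability at least $99/100$. We may thus work over a finite field $\mathbb F$, which we enlarge so that $|\mathbb F|\ge100|V|(|E|+1)$.

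Let $A$ be the block diagonal matrix formed by the identity on $T$ and the representation of the matroid. Its columns are indexed by $V$. Its rows are indexed by $T$ and some further indices, to which we give cost zero. Let $\Theta$ be the alternating $V\times V$ matrix with entries $\pm\xi_ey^{w(e)}$ for the edges $e$, where the $\xi_e$ are indeterminates.

Put $\Omega:=A\Theta A^{\mathsf T}$ and $r:=2s$. If $A$ has fewer than $r$ rows, there is no solution. Otherwise (1) gives, for every $r$-set $S$ of rows,

$$f_S(\xi):=[y^k]\operatorname{Pf}\Omega[S]=\sum_M\pm\det A[S,V(M)]\prod_{e\in M}\xi_e .$$

The sum is over the matchings with $s$ edges and weight $k$, and $V(M)$ is the set of vertices covered by $M$. Distinct matchings give distinct monomials.

If $\det A[S,V(M)]\ne0$, then $M$ is admissible and $S\cap T=V(M)\cap T$, so $c(S)=c(M)$. Conversely, every admissible $M$ has such a row set. Let $S^*$ be one for $M^*$.

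Substitute random values for $\xi$. With probability at least $99/100$, the value of $f_{S^*}$ is nonzero. If so, Theorem 1 returns with probability at least $9/10$ a set $S$ with $f_S\neq0$ and $c(S)\le c(M^*)$.

To extract a matching, go through the edges. Set $\xi_e$ to zero permanently whenever $f_S$ remains a nonzero polynomial, testing this by a fresh random evaluation. All tests are correct with probability at least $99/100$. Every surviving variable then occurs in every surviving monomial. Since $f_S$ is multilinear, a single monomial remains, and it is an optimal matching. We check admissibility, size and weight before returning it. ∎

**Theorem 3.** *Vertex-budgeted matroid matching, with the matroid represented over $\mathbb Q$ or a finite field, has a randomized FPTAS. This holds for maximizing and for minimizing the weight, with or without a prescribed number of edges. In particular, vertex-budgeted matching in general graphs has a randomized FPTAS.*

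*Proof.* Let $M^*$ be optimal. We may assume that it is nonempty, as the empty matching can be examined separately. Guess the largest weight $w^*$ of an edge of $M^*$, and delete all heavier edges. Put

$$w'(e):=\Big\lfloor\frac{|E|\,w(e)}{\varepsilon w^*}\Big\rfloor\le\frac{|E|}\varepsilon,$$

or $w':=0$ if $w^*=0$. Run the algorithm of Theorem 2 with weights $w'$, for every allowed size $s$ and every $k\le|E|^2/\varepsilon$. Among all matchings found with cost at most $B$, over all guesses, return the best one for $w$.

Consider the run with the correct guess, $s=|M^*|$ and $k=w'(M^*)$. With probability at least $2/3$ it returns a matching $M$ with $c(M)\le c(M^*)\le B$. The rounding errors of $M$ and of $M^*$, in the original units, both lie in $[0,\varepsilon w^*]$. Since $w'(M)=w'(M^*)$,

$$|w(M)-w(M^*)|\le\varepsilon w^*\le\varepsilon\,w(M^*). \qquad ∎$$

**Corollary 1.** *Let each vertex $v$ of a graph have a convex nondecreasing function $\varphi_v:\{0,\dots,b_v\}\to\mathbb Q_{\ge0}$, given by a table, with $\varphi_v(0)=0$. For nonnegative edge weights, there is a randomized FPTAS for finding a heaviest edge set $F$ with $\deg_F(v)\le b_v$ for all $v$ and $\sum_v\varphi_v(\deg_F(v))\le B$.*

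*Proof.* By the rounding above, it suffices to solve (E). Replace $v$ by $b_v$ copies, the $i$-th of cost $\varphi_v(i)-\varphi_v(i-1)$. Replace each edge $e=uv$ by two adjacent vertices $e_u,e_v$ of cost zero, joined to all copies of $u$ and of $v$, respectively.

A matching that covers all vertices $e_u,e_v$ represents the set $F$ of those $e$ for which it does not use $e_ue_v$. By convexity, a cheapest matching representing $F$ costs $\sum_v\varphi_v(\deg_F(v))$.

For each $e$, choose one end $u$ and give weight $w(e)$ to the edges from $e_u$ to the copies of $u$. All other edges get weight zero. Then add $P:=1+w(E)$ to the weight of an edge for each of its ends of the form $e_u$ or $e_v$. For $0\le k<P$, the matchings of weight $k+2|E|P$ are exactly those that represent a set of weight $k$. Apply Theorem 2 for every size $s$. ∎

**Corollary 2.** *For a matroid represented over $\mathbb Q$ or a finite field, with nonnegative element weights and costs, there is a randomized FPTAS for the heaviest independent set within a budget, and for the lightest or heaviest basis within a budget. This includes the constrained minimum spanning tree problem.*

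*Proof.* Let $U$ be the ground set. Join each $u\in U$ to a new vertex of cost $c(u)$ by an edge of weight $w(u)$. Admissible matchings correspond to independent sets. Prescribing the rank as the number of edges gives the bases. Graphic matroids are represented by incidence matrices over $\mathbb F_2$. ∎

## 6 Conclusions and Open Problems

We have shown that a budget on vertices can be respected exactly, in arbitrary graphs, by a randomized fully polynomial scheme. The reason is that the nearly cheapest terms of a sum of Pfaffians satisfy rank bounds that do not depend on the size of the costs.

The main open problem is the one posed in [2]: budgeted matching with arbitrary edge costs. In our algorithm a bit of the costs acts by a linear change of the vertex coordinates, and so maps random frames to random frames. A bit of an edge cost has no such description.

A second problem is derandomization. Theorem 2 with zero costs contains exact perfect matching, so a deterministic version would solve that problem too. This obstacle does not apply to spanning trees. There it would suffice to construct suitable frames for Section 3 deterministically.

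Finally, it would be valuable to have a scheme whose running time has a small exponent.
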